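# AnInfoNCE: How Anisotropy and the Output Head Limit Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Rusak et al. (2025) proved that exact minimizers of AnInfoNCE recover the latents linearly, however unevenly the augmentations perturb them. We determine, up to constant factors, how much excess loss this conclusion survives. Let $\kappa$ be the ratio of the largest to the smallest concentration, with the two smallest of constant order. Given enough negatives, their encoder can lose the least concentrated latent at an excess loss of order $\kappa^{-1/2}$ if the two smallest concentrations are well separated, and $\kappa^{-1}$ if they coincide. Without output normalization, the threshold falls to $\kappa^{-2}$. With even one surplus output dimension, it falls to $\kappa^{-3}$. Yet all these architectures have the same minimizers up to rigid motions. We attain each threshold with an explicit invertible encoder and prove a matching recovery guarantee for every number of negatives. The constructions also give a sample-size lower bound that holds for every learning algorithm.

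## 1 INTRODUCTION

*Contrastive Learning (CL)* trains an encoder to pick out a perturbed copy of an anchor among unrelated samples, usually with the InfoNCE loss (van den Oord et al., 2018). Identifiability theory asks whether this recovers the latents behind the data. Zimmermann et al. (2021) proved that it does when spherical latents are perturbed equally in all directions. Rusak et al. (2025) gave each latent its own *concentration*, high for content and low for style. They introduced AnInfoNCE, which learns a weight for each output coordinate, and proved that its minimizers recover all latents up to an orthogonal map.

Their theorem allows arbitrary anisotropy. It assumes that the loss is minimized exactly, that the output is normalized, and that the output and latent dimensions agree. The last two assumptions look harmless, since exact minimizers recover the latents affinely without them. We show that, once minimization is inexact, they decide how much anisotropy the method can tolerate.

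Our **contributions**:

- We find the order of the smallest excess loss at which linear recovery of a style latent can fail, for three output heads and every number of negatives (§3.2).
- For encoders with surplus dimensions, we find this threshold for every latent that is much less concentrated than the most concentrated one (§3.3).
- We show that small errors in the assumed conditional cause the same failure at exact minimizers, and we bound from below the number of positive pairs that any method needs (§3.4).

## 2 BACKGROUND

**AnInfoNCE.** Observations arise from latents $z$ through a generator $g$. The model consists of a continuous encoder $f$ on the observation space and a trainable positive definite diagonal matrix $\hat\Lambda$. The loss depends on them only through the *embedding* $F=\hat\Lambda^{1/2}f\circ g$:

$$
\mathcal L(F)=\mathbb E\left[-\ln\frac{e^{-\|F(z)-F(z^+)\|^2}}{e^{-\|F(z)-F(z^+)\|^2}+\sum_{i=1}^M e^{-\|F(z)-F(z_i^-)\|^2}}\right].
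$$

**Approximate Identifiability.** Nielsen et al. (2025) show that softmax models can be close in KL divergence and still have dissimilar representations. Buchholz and Schölkopf (2024) prove approximate identifiability for nearly isometric generators, and Nelson et al. (2026) develop a general notion of near-identifiability. Nicollier et al. (2026) bound the linear recovery error by the excess alignment loss, for encoders that preserve the latent distribution exactly. These results do not determine how AnInfoNCE depends on the anisotropy or on the output head.

**Rigidity of Thin Bodies.** We borrow several geometric ideas.

- Comparing local rigid motions along a thin body comes from Friesecke et al. (2002). Our bending example is the classical beam displacement, and its exponent corresponds to the von Kármán scaling of plates (Friesecke et al., 2006).
- Javanmard and Montanari (2013) reconstruct points in a cube from short distances with uniformly bounded errors. They use a cylinder for their lower bound, and their Gram-matrix error scales like the accumulated error in our wide case.
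- Position-dependent rotations are a standard obstruction in nonlinear ICA (Hyvärinen and Pajunen, 1999). Our treatment of transition layers follows Modica and Mortola (1977).

Two features require further arguments here. The loss controls only differences of squared distances, and only on average. Moreover, normalization confines the embedding to an ellipsoid whose shape is itself trainable.

## 3 THE TOLERANCE OF ANISOTROPIC CL

### 3.1 Setup and Intuition

Let $d\ge3$, and let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$.

**Assumption 1** (Anisotropic data with at least two style latents).

1. The anchor $z$ and the $M\ge1$ negatives are independent with law $\sigma$.
2. Given $z$, the positive is independent of the negatives and has $\sigma$-density $p(z'|z)=e^{-(z-z')^\top\Lambda(z-z')}/Z(z)$.
3. The generator $g$ is continuous and injective.
4. $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_1\ge\dots\ge\lambda_d$ and $\lambda_{d-1},\lambda_d\in[1/K,K]$ for a fixed $K\ge1$.

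Items 1–3 are the model of Rusak et al. Item 4 leaves the other $d-2$ concentrations arbitrarily large. It covers their main synthetic experiment, which fixes the style concentration and varies the content concentration. Define

$$
\kappa=\frac{\lambda_1}{\lambda_d},\qquad \gamma=\lambda_{d-1}-\lambda_d,\qquad V=\sqrt{\det\Lambda},\qquad w=\min\{1,M/V\}.
$$

We compare three *heads*. The encoder takes values in $\mathbb S^{d-1}$ for the **matched** head, which is the setting of their theorem. It takes values in $\mathbb R^d$ for the **unnormalized** head, and in $\mathbb S^{m-1}$, for a fixed $m>d$, for the **wide** head.

Each head contains the optimal embedding $y(z)=\Lambda^{1/2}z$, padded with zeros if necessary. Every minimizer is a rigid motion of it (Appx. D). The *excess loss* is $\mathcal E(F)=\mathcal L(F)-\mathcal L(y)$.

Since $z_j$ has variance $1/d$, we score its linear recovery by

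$$
R_j^2(F)=1-d\inf_{\ell\text{ affine}}\mathbb E\big(z_j-\operatorname{clip}\ell(F(z))\big)^2,
$$

where $\operatorname{clip}$ truncates to $[-1,1]$, the range of $z_j$. Clipping can only help a probe, so our counterexamples also apply to the ordinary least-squares score.

**Definition 3.1** (Tolerance). Fix $\delta\in(0,1)$. The tolerance of a head for latent $j$ is

$$
\varepsilon_j^*=\inf\{\mathcal E(F):\ F\text{ is realized by the head and }R_j^2(F)\le\delta\}.
$$

Throughout, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $d,m,K,\delta$.

The optimal embedding is an ellipsoid whose length is of order $\sqrt\kappa$ and whose thickness is of order one. The loss mainly tests distances of order one, so small local errors can accumulate along the length. A style latent is lost when they displace the thin direction. The head determines which deformations are available for this.

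### 3.2 Tolerance of the Three Heads

**Theorem 3.1** (Tolerance of AnInfoNCE). *Under Assumption 1, for all $\kappa\ge C$ and $M\ge1$,*

$$
\varepsilon_d^*\asymp w\,r,\qquad
r=\begin{cases}
\kappa^{-1}+\gamma\,\kappa^{-1/2}&\text{matched head,}\\
\kappa^{-2}&\text{unnormalized head,}\\
\kappa^{-3}&\text{wide head.}
\end{cases}
$$

*The upper bounds are attained by injective embeddings.*

The order does not depend on $\delta$. An excess loss much smaller than $wr$ therefore forces $R_d^2$ close to one, while a much larger one permits $R_d^2$ close to zero. Additional negatives help until $M\asymp\sqrt{\det\Lambda}$, but they never improve $r$.

*Proof Sketch (full proof in Appxs. A–C).* For the upper bounds, we deform the ellipsoid in three ways.

- A **twist** rotates two style latents through an angle that depends on content. It preserves the sphere. If $\gamma>0$, the cross-section is not round, so the rotation must be confined to thin layers.
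- A **bend** adds a quadratic function of content to a style coordinate and tilts the cross-sections to cancel the shear. It becomes available without normalization.
- A **roll** winds the ellipsoid obliquely onto a cylinder, using one extra dimension. It preserves the length of every curve but contaminates style with a cubic function of content.

For the lower bounds, we join two random points by a chain of $N\asymp\sqrt\kappa$ small point clouds. Squared distances within the chain's links have errors of typical size at most $\eta\asymp\sqrt{\mathcal E/w}$. These accumulate to $N^3\eta$ in general, and to $N^2\eta$ with $d$ outputs. For the matched head, the normal vector of the output ellipsoid gives a better probe, with error $N\eta$. A gap $\gamma$ further pins the thin direction to a principal axis. ∎

### 3.3 Extending the Result to the Other Latents

Rusak et al. emphasize that latents lie on a continuum between content and style. For wide heads, we can follow the tolerance along it.

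**Theorem 3.2** (Tolerance across the spectrum. Proof in Appxs. B and C). *Under Assumption 1, the wide head satisfies $\varepsilon_j^*\asymp w\lambda_j/\lambda_1^3$ for every $j$ with $\lambda_1/\lambda_j\ge C$.*

A single nearly invariant latent thus lowers the tolerance for all the less concentrated ones.

### 3.4 Extending the Result to Exact Minimizers and Other Learners

The failure does not require imperfect optimization. A slightly inaccurate model of the augmentations has the same effect.

**Corollary 3.1** (Misspecification. Proof in Appx. D). *Fix a head, let $\kappa\ge C$, and let $r$ be as in Thm. 3.1. There is a positive conditional $\tilde p$ with*

$$\mathbb E_z\,\mathrm{KL}\big(p(\cdot|z)\,\|\,\tilde p(\cdot|z)\big)\le Cr$$

*under which, for every $M$, AnInfoNCE has global minimizers and all of them satisfy $R_d^2\le\delta$.*

The twist can also be absorbed into the generator. This gives an obstruction that no change of loss removes.

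**Corollary 3.2** (Sample size. Proof in Appx. D). *Consider any learner that knows $\Lambda$, receives $n$ independent positive pairs and any number of unpaired observations, and returns a square-integrable encoder with $m$ outputs. If*

$$n\le \frac{c}{\kappa^{-1}+\gamma\kappa^{-1/2}},$$

*then for some generator satisfying Assumption 1, its expected ordinary least-squares score for $z_d$ is at most $\delta$. For $\gamma=0$, this generator belongs to a finite family of bi-Lipschitz maps that does not depend on $\Lambda$.*

## 4 ANALYSIS

**Linear and nonlinear scores can disagree arbitrarily close to the optimum.** Our embeddings are injective, so a nonlinear probe recovers every latent exactly. Rusak et al. (Tab. 2) report a similar pattern on Causal 3DIdent, with a nonlinear score of 0.94 and a linear score of 0.38. That dataset does not satisfy Assumption 1, so we do not claim to explain those numbers.

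**Normalization protects only at the right width.** With $d$ outputs, a near-optimal embedding locally determines the output ellipsoid. The normal of that ellipsoid is a linear function of the output and reveals style. With $d+1$ outputs, the data can move within the output ellipsoid, and this protection disappears.

**Limitations.** The results concern the worst near-minimizer, which gradient descent need not find. The recovery guarantees use clipped probes, and we do not track the dependence on $d$, $m$ or $K$. The roll uses entries of $\hat\Lambda$ much larger than $\lambda_1$, as the model permits. We leave open whether capping them improves the exponent.

## 5 CONCLUSION

The identifiability of AnInfoNCE extends to near-minimizers, unnormalized outputs and surplus dimensions, and Thm. 3.1 gives the cost of each extension up to constants. Although the three heads have the same minimizers up to rigid motions, their tolerances range from $\kappa^{-1/2}$ to $\kappa^{-3}$. Guarantees for trained anisotropic encoders must therefore account for the output head.

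## A The Excess Loss

Put $L=\sqrt{\lambda_1}\asymp\sqrt\kappa$, and define

$$
\rho(z,z')=\|y(z)-y(z')\|,\qquad D(z,z')=\|F(z)-F(z')\|^2-\rho(z,z')^2 .
$$

As in Appx. B of Rusak et al., shuffle the positive and the negatives uniformly, and let $I$ be the index of the positive. Write $\rho_i,D_i$ for the values of $\rho,D$ between the anchor and candidate $i$. The posterior of $I$ is $\pi_i\propto e^{-\rho_i^2}$, and the model predicts $\hat\pi_i\propto\pi_ie^{-D_i}$. The loss is a cross-entropy, so

$$
\mathcal E(F)=\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)=\mathbb E\sum_i\pi_i\ln\sum_l\pi_le^{D_i-D_l}. \tag{1}
$$

We repeatedly use that $\mathbb E\sum_i\pi_iX_i=\mathbb EX_I$ whenever the $X_i$ are functions of the anchor and the shuffled candidates.

Under $\sigma$, the vector $(z_1,\dots,z_{d-2})$ is uniform on the unit ball. Integrating a Gaussian in these coordinates and using $\lambda_{d-1},\lambda_d\le K$ gives

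$$
Z(z)\le\tilde Z(z):=\int e^{-\rho(z,z')^2/6}\,d\sigma(z')\le C/V. \tag{2}
$$

Let $p_F(z'|z)\propto e^{-\|F(z)-F(z')\|^2}$ be the conditional defined by $F$.

**Lemma A.1** (Small distortion gives small excess loss). *Suppose that, whenever $\lfloor y_1(z)\rfloor=k$,*

$$|D(z,z')|\le\min\{\theta_k(1+\rho)^4,\ 4K+\rho^2/4\}.$$

*Put $\Theta=L^{-1}\sum_{|k|\le L+1}\theta_k^2$. Then $\mathcal E(F)\le Cw\Theta$ and $\mathbb E_z\mathrm{KL}(p\|p_F)\le C\Theta$.*

*Proof.* Write $\theta(z)=\theta_{\lfloor y_1(z)\rfloor}$. The part of the ellipsoid $y(\mathbb S^{d-1})$ with $\lfloor y_1\rfloor=k$ meets at most $CV/L$ unit lattice cubes. On each cube, $Z$ is at least $e^{-d}$ times the probability of that cube. Hence

$$\int\theta^2Z^{-1}\,d\sigma\le CV\Theta. \tag{3}$$

Let $\phi(s)=e^{-s}-1+s\le s^2e^{|s|}$. The inequality $\ln x\le x-1$ gives

$$\mathrm{KL}(\pi\|\hat\pi)=\sum_i\pi_iD_i+\ln\sum_i\pi_ie^{-D_i}\le\sum_i\pi_i\phi(D_i).$$

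The same calculation applies to $\mathrm{KL}(p\|p_F)$. Both expected divergences are therefore at most $\mathbb E\phi(D(z,z^+))$. The hypothesis gives $\phi(D)\le C\theta^2e^{\rho^2/3}$. By (2) and (3), this expectation is at most $C\int\theta^2\tilde Z/Z\,d\sigma\le C\Theta$.

To obtain the factor $M/V$, apply $\ln x\le x-1$ directly in (1) and symmetrize:

$$
\mathcal E(F)\le\mathbb E\sum_{i,l}\pi_i\pi_l\big(\cosh(D_i-D_l)-1\big)=\mathbb E\sum_{l\ne I}\pi_l\big(\cosh(D_I-D_l)-1\big).
$$

Here $\pi_l\le e^{(\rho_I^2-\rho_l^2)/2}$, and the bracket is at most $C\theta^2e^{(\rho_I^2+\rho_l^2)/3}$. The positive has density $e^{-\rho_I^2}/Z$, so

$$\mathcal E(F)\le CM\int\theta^2\tilde Z^2/Z\,d\sigma\le CM\Theta/V.\qquad∎$$

## B Encoders That Lose a Latent

This section proves the upper bounds in Thms. 3.1 and 3.2. Each construction has a large parameter $A$, and the constants do not depend on $A$. We assume $\lambda_1/\lambda_j\ge A^4$, where $j=d$ for the twist and the bend. Since $g^{-1}$ is continuous, it suffices to specify $f\circ g$.

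**Lemma B.1** (Failure of all probes). *Suppose that $(z_j,F_n(z))$ converges in law to $(\zeta,\Phi)$, where $\mathbb E[\zeta|\Phi]=0$ and $\Phi$ gives probability zero to every affine hyperplane. Then $R_j^2(F_n)\to0$.*

*Proof.* We have $\operatorname{clip}s=-1+\int_{-1}^1\mathbf 1\{s>a\}\,da$ and $\mathbb Ez_j=0$. Expanding the square in the score gives

$$0\le R_j^2(F_n)\le4d\sup_{\|(a,b)\|=1}\mathbb E\big[z_j\mathbf 1\{a^\top F_n+b>0\}\big].$$

Any sequence of unit vectors $(a_n,b_n)$ has a subsequence with a limit $(a,b)$. Almost surely $a^\top\Phi+b\ne0$. Along that subsequence, the expectation therefore tends to $\mathbb E[\zeta\mathbf 1\{a^\top\Phi+b>0\}]=0$. ∎

The score is invariant under invertible affine maps of $F$, so we may apply such maps before taking the limit.

### B.1 The twist

Put $h=\gamma+1/L\le C$ and $t=1/(A^2hL)\le A^{-2}$. Call the intervals $[l/A,\,l/A+t]$, $l\in\mathbb Z$, *walls*. Let $\vartheta$ be the continuous function with $\vartheta(0)=0$, slope $\pi/t$ on the walls, and slope zero elsewhere.

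Let $T_A$ rotate $(z_{d-1},z_d)$ through the angle $\vartheta(z_1)$ and fix the other coordinates. This homeomorphism of the sphere preserves $\sigma$. The matched head realizes $F=\Lambda^{1/2}T_A$.

**Loss.** The last $2\times2$ block of $\Lambda$ is $\lambda_dI+\operatorname{diag}(\gamma,0)$. Thus $|D|\le4K$, and

$$|D|\le2\lambda_d|\vartheta(z_1)-\vartheta(z_1')|+4\gamma\le CA^2h(1+\rho).$$

If no wall meets the segment from $z_1$ to $z_1'$, the two rotations are the same matrix $\pm I$, and $D=0$.

Let $W$ be the union of the walls within $[-1,1]$, dilated by $L$. If $\lfloor y_1\rfloor=k$ and $D\neq0$, then $\operatorname{dist}(k,W)\le1+\rho$. Lemma A.1 therefore applies with $\theta_k=CA^2h/(1+\operatorname{dist}(k,W))$. The set $W$ consists of $O(A)$ intervals of length at most $tL$, so

$$\Theta\le CA^5h^2(1+tL)/L\le CA^5(\gamma/L+1/L^2). \tag{4}$$

This bound does not use $\kappa\ge A^4$.

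**Probes.** Outside an event of probability $O(1/A)$, the twist multiplies $(z_{d-1},z_d)$ by $s_A(z_1)=(-1)^{\lfloor Az_1\rfloor+1}$. By the Riemann–Lebesgue lemma for periodic functions, $(z,s_A(z_1))$ converges in law to $(z,s)$, where $s$ is an independent fair sign.

Hence $(z_d,T_Az)$ converges in law to $(s\Phi_d,\Phi)$, where $\Phi$ is uniform on the sphere and independent of $s$. Lemma B.1 applies.

### B.2 The bend

Put $a=A/L^2$ and

$$F_1=y_1-ay_1y_d,\qquad F_d=y_d+\tfrac a2y_1^2,\qquad F_i=y_i\quad(1<i<d).$$

The unnormalized head realizes $F$ with $\hat\Lambda=I$.

**Loss.** Write $\Delta=y-y'$ and $\bar y=(y+y')/2$. Then $F(z)-F(z')=\Delta+v$, where the only nonzero entries of $v$ are

$$v_1=-a(\bar y_d\Delta_1+\bar y_1\Delta_d),\qquad v_d=a\bar y_1\Delta_1.$$

The terms containing $\bar y_1$ cancel in $\langle\Delta,v\rangle=-a\bar y_d\Delta_1^2$. Also $\|v\|\le3aL\rho$. Hence $|D|\le CA^2\rho^2/L^2$, which is at most $\rho^2/4$ for large $A$. In particular, $F$ is injective. Lemma A.1 applies with

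$$\Theta\le CA^4/L^4. \tag{5}$$

**Probes.** As $A\to\infty$, we have $F_1/L\to z_1$ and $2F_d/A\to z_1^2$ uniformly. After rescaling, $F$ converges to $\Phi=(z_1,\dots,z_{d-1},z_1^2)$. This map is even in $z_d$, so $\mathbb E[z_d|\Phi]=0$. Hyperplanes have probability zero, because $(z_1,\dots,z_{d-1})$ has a density and a nonzero polynomial vanishes only on a null set. Lemma B.1 applies.

### B.3 The roll

Put $y_\pm=(y_1\pm y_j)/\sqrt2$, and choose the radius $\varrho$ by $\varrho^2=L^3/(A\sqrt{\lambda_j})$. Then $L^2/\varrho^2\le1/A$. Define

$$F=\big(\varrho\sin(y_+/\varrho),\ \varrho\cos(y_+/\varrho),\ y_-,\ (y_i)_{i\ne1,j}\big)\in\mathbb R^{d+1}.$$

**Loss.** Since $0\le s^2-2(1-\cos s)\le s^4/12$ and $\rho\le2L$,

$$|D|\le\frac{\rho^4}{12\varrho^2}\le\frac{\rho^2}{3A}.$$

Thus $F$ is injective. Lemma A.1 applies with $\theta_k=\varrho^{-2}$, giving

$$\Theta\le CA^2\lambda_j/L^6. \tag{6}$$

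**Probes.** We have $\sqrt2y_\pm/L=z_1+O(A^{-2})$ and $y_+-y_-=\sqrt{2\lambda_j}\,z_j$. Taylor expansion gives, with uniform errors $O(1/A)$,

$$
\frac{\sqrt2F_3}{L}\to z_1,\qquad
\frac{4\varrho(\varrho-F_2)}{L^2}\to z_1^2,\qquad
\frac{12\sqrt2\,(F_3-F_1)}{A\sqrt{\lambda_j}}\to z_1^3 .
$$

An invertible affine image of $F$ therefore converges to $((z_i)_{i\ne j},z_1^2,z_1^3)$. Lemma B.1 applies as for the bend.

**Normalization.** Take $\hat\Lambda=\operatorname{diag}(\varrho^2,\varrho^2,B,\dots,B)$ and $f\circ g=\hat\Lambda^{-1/2}F/\|\hat\Lambda^{-1/2}F\|$. The resulting embedding is $F/\|\hat\Lambda^{-1/2}F\|$. It is injective, because a ray from the origin meets the cylinder $F_1^2+F_2^2=\varrho^2$ at most once. It converges uniformly to $F$ as $B\to\infty$.

For each $A$ and $\Lambda$, choose $B$ so large that the hypothesis of Lemma A.1 and the $O(1/A)$ approximation of the limit still hold. For $m>d+1$, pad with zeros.

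### B.4 Choosing the parameter

In each construction, $R_j^2\to0$ along every sequence of admissible pairs $(A,\Lambda)$ with $A\to\infty$. Hence a single $A=A(d,K,\delta)$ gives $R_j^2\le\delta$ for every $\Lambda$ with $\lambda_1/\lambda_j\ge A^4$. Lemma A.1 and (4)–(6) now yield all the upper bounds. ∎

## C Recovery Below the Threshold

The following proposition gives the lower bounds in Thms. 3.1 and 3.2.

**Proposition C.1** (Recovery). *Put $\varepsilon=\mathcal E(F)/w$. For a sufficiently small constant $c_0$, each of the following implies $R_j^2(F)>\delta$:*

- *(a) $F$ takes values in $\mathbb R^m$ and $\varepsilon\le c_0\lambda_j/L^6$.*
- *(b) $F$ takes values in $\mathbb R^d$ and $\varepsilon\le c_0\lambda_j/L^4$.*
- *(c) $F$ is realized by the matched head, $j=d$, and $\varepsilon\le c_0(1/L^2+\gamma/L)$.*

*Proof.* In cases (b) and (c), set $m=d$. Write $z=(x,z_d)$ and $y=(u,y_d)$. For $i=1,2,3$, let $\Omega_i=\{z:\|x\|\le1-i\beta\}$. Fix $\beta\in(0,1/4)$ so small that

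$$4d\,\sigma(\Omega_3^c)<(1-\delta)/2. \tag{7}$$

Over $\Omega_1$, the ellipsoid consists of two sheets $y_d=\pm\chi(u)$, with $c\le\chi\le C$ and $\|\nabla\chi\|\le C$. On each sheet, $\sigma$ has density $\asymp1/V$ with respect to $du$.

Put $b=\beta/(3\sqrt K)$ and $U(z)=\{z':\|u'-u\|\le3b\}$. For $z\in\Omega_2$, this set lies in $\Omega_1$ and has measure $\asymp1/V$. On it, $\rho(z,z')\le C$, and so $p(z'|z)\ge cV$ by (2).

**Step 1: The loss controls local triples.** Let $\psi(s)=\min\{s^2,1\}$. We claim that

$$
V^2\int_{\Omega_2}\int_{U(z)}\int_{U(z)}\psi\big(D(z,z')-D(z,z'')\big)\,d\sigma(z'')\,d\sigma(z')\,d\sigma(z)\le C\varepsilon. \tag{8}
$$

Fix an anchor $z\in\Omega_2$. List the candidates lying in $U(z)$ by index. Pair the first with the second, the third with the fourth, and so on.

Conditioned on a pair $\{i,l\}$, the distribution $\pi$ has bounded log-odds. Those of $\hat\pi$ differ from them by $|D_i-D_l|$. The chain rule for KL divergence and Pinsker's inequality give

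$$\mathrm{KL}(\pi\|\hat\pi)\ge c\sum_{\text{pairs }\{i,l\}}(\pi_i+\pi_l)\,\psi(D_i-D_l).$$

The expectation of this sum equals that of $\psi$ on the pair containing the positive, counted as zero if the positive is unpaired. Given the position of a positive in $U(z)$, it is paired with probability at least

$$\tfrac23\big[1-(1-\sigma(U(z)))^M\big]\ge cw.$$

Its partner is then uniform on $U(z)$, because the pairing uses only indices and membership in $U(z)$. Both the positive and its partner have density at least $cV$ on $U(z)$. Integrating over $z$ and using (1) proves (8).

**Step 2: A random chain.** Choose a constant number $J\ge m+d+2$ of points $\omega_l\in\mathbb R^{d-1}$ with $\|\omega_l\|\le b/2$, such that no nonzero polynomial of degree at most two vanishes on all of them. Order them so that the first $d$ are affinely independent.

Draw $z_\circ,z_*$ independently and uniformly from $\Omega_3$. Put $N=\lceil2L/b\rceil\asymp L$ and

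$$a_i=(1-i/N)u_\circ+(i/N)u_*,\qquad 0\le i\le N.$$

*Station $i$* consists of $2J$ points, one for each $l$ and each sheet, with $u=a_i+\omega_l+\xi$. All perturbations $\xi$ are independent and uniform in a ball of radius $b'\le b/2$. For $i<N$, *link $i$* is the union of stations $i$ and $i+1$. Link $N$ consists of station $N$ and $z_*$.

For a polynomial $q$ on $\mathbb R^d$ of degree at most two, let $\|q\|_i$ be its largest absolute coefficient when expanded around $(a_i,0)$. If the constant $b'$ is small enough, every station has two properties in $y$-coordinates:

- (S1) The upper points with $l\le d$ and the lower point with $l=1$ form a simplex of diameter at most $C$ and volume at least $c$.
- (S2) If $q$ has no $y_d^2$ term, then $\|q\|_i\le C\max_p|q(y(p))|$, where $p$ ranges over station $i$.

To verify them, first set all $\xi=0$. Then (S1) follows from $\chi\ge c$. For (S2), write $q=q_1(u)+y_dq_2(u)$. Sums and differences over the two sheets bound $q_1$ and $q_2$ at each $a_i+\omega_l$, and these values control the coefficients. The perturbations change the volume by $O(b')$ and the values of $q$ by $O(b'\|q\|_i)$, so both properties persist.

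Every ordered triple of distinct points in a link lies in the domain of (8). Its joint density with respect to $\sigma^{\otimes3}$ is at most $CV^2$, for the following reason. Each $a_i$ has Lebesgue density at most $C/V$, since one of the two endpoints has weight at least $1/2$. Every point therefore has marginal $\sigma$-density at most $C$. Given the endpoints, the station points are independent with $\sigma$-densities at most $CV$. Apply the conditional bound to two station points of the triple and the marginal bound to the remaining point.

Let $\eta_i$ be the maximum of $|D(p,p')-D(p,p'')|$ over these triples in link $i$. Put $H=\sum_i\eta_i$ and $H_2=\sum_i\eta_i^2$. By (8) and Jensen's inequality,

$$
\mathbb E\min\{\eta_i^2,1\}\le C\varepsilon,\qquad
\mathbb E\min\{H,1\}\le CL\sqrt\varepsilon,\qquad
\mathbb E\min\{H_2,1\}\le CL\varepsilon. \tag{9}
$$

Steps 3–6 concern a fixed realization of the chain.

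**Step 3: Local frames.** For a vector $v$ indexed by link $i$, write $F[v]=\sum_pv_pF(p)$ and $y[v]=\sum_pv_py(p)$. If the entries of $v$ and of $v'$ sum to zero, then

$$\langle F[v],F[v']\rangle-\langle y[v],y[v']\rangle=-\tfrac12\sum_{p,p'}v_pv'_{p'}D(p,p'). \tag{10}$$

Since $D$ is symmetric, all its off-diagonal values in the link are within $2\eta_i$ of one number $D_0$. The link has more than $m+d+1$ points, so there is a zero-sum unit vector $v$ with $F[v]=0$ and $y[v]=0$. Take $v'=v$ in (10). Using $D(p,p)=0$ and $\sum_{p\ne p'}v_pv_{p'}=-1$, we obtain $|D_0|\le C\eta_i$. Consequently, (10) is $O(\eta_i)$ for all bounded zero-sum $v,v'$.

Let $\Psi_i$ be the affine map with $\Psi_i(y(p))=F(p)$ at the vertices of the simplex in station $i$. Let $Q_i\in\mathbb R^{m\times d}$ be its linear part. Call $F[v]$ a *residual* of link $i$ if $v$ is bounded and zero-sum and $y[v]=0$.

By (S1), the $l$-th column of $Q_i$ equals $F[v]$ for a bounded zero-sum $v$ with $y[v]=e_l$. The columns of $Q_{i+1}-Q_i$ are therefore residuals. So is $F(p)-\Psi_i(y(p))$ for each $p$ in the link. Equation (10) gives

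$$Q_i^\top Q_i=I+O(\eta_i),\qquad \|Q_i^\top\tau\|+\|\tau\|^2\le C\eta_i\quad\text{for every residual }\tau. \tag{11}$$

If $m=d$ and $\eta_i\le c$, then $Q_i$ has a bounded inverse, and (11) improves to

$$\|\tau\|\le C\eta_i. \tag{12}$$

**Step 4: Transport along the chain.** Let $o_i$ be the first vertex of the simplex in station $i$, and put $o_{N+1}=z_*$. Consider the affine estimate

$$\hat y=y(o_0)+Q_0^\top\big(F(z_*)-F(o_0)\big).$$

With the residuals $\tau_i=F(o_{i+1})-\Psi_i(y(o_{i+1}))$, telescoping gives

$$\hat y-y(z_*)=\sum_{i=0}^N\Big[(Q_0^\top Q_i-I)\big(y(o_{i+1})-y(o_i)\big)+Q_0^\top\tau_i\Big].$$

Put $S=\sum_i\sqrt{\eta_i}$, so that $S^2\le(N+1)H$. By (11), $\|Q_i-Q_0\|\le CS$. Every residual of link $i$ thus satisfies

$$\|Q_0^\top\tau\|\le\|Q_i^\top\tau\|+\|Q_i-Q_0\|\,\|\tau\|\le CS\sqrt{\eta_i}.$$

Summing over the increments of the frames gives $\|Q_0^\top Q_i-I\|\le CS^2$. The steps $y(o_{i+1})-y(o_i)$ are bounded, so

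$$\|\hat y-y(z_*)\|\le CNS^2\le CL^2H. \tag{13}$$

If $m=d$ and $H\le c$, then (12) instead gives $\|Q_0^\top Q_i-I\|\le CH$, and

$$\|\hat y-y(z_*)\|\le CLH. \tag{14}$$

**Step 5: Using the normalization.** Assume that the head is matched and that all $\eta_i\le c$. Put

$$P=\hat\Lambda^{-1}/\|\hat\Lambda^{-1}\|,\qquad \Pi=\lambda_d\Lambda^{-1}.$$

Both matrices have operator norm one, and $F^\top PF$ equals a constant $c_P$. Compare the polynomials

$$q(y)=\Psi_i(y)^\top P\,\Psi_i(y)-c_P,\qquad q_0(y)=y^\top\Pi y-\lambda_d.$$

The second vanishes on the true ellipsoid, has $y_d^2$-coefficient one, and satisfies $\|q_0\|_i\le C$.

By (12), each $p$ in link $i$ has $F(p)=\Psi_i(\tilde y_p)$ for some $\tilde y_p=y(p)+O(\eta_i)$. Since $q(\tilde y_p)=0$, we get $|q(y(p))|\le C\eta_i\|q\|_i$.

Let $\alpha=(Q_ie_d)^\top PQ_ie_d\in[0,C]$ be the $y_d^2$-coefficient of $q$. Property (S2) yields

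$$\|q-\alpha q_0\|_i\le C\eta_i\|q\|_i\le C\eta_i\big(\|q-\alpha q_0\|_i+1\big).$$

Hence $\|q-\alpha q_0\|_i\le C\eta_i$. The quadratic parts give $Q_i^\top PQ_i=\alpha\Pi+O(\eta_i)$. By (11), $Q_i$ is within $O(\eta_i)$ of an orthogonal matrix, so taking operator norms shows that $\alpha=1+O(\eta_i)$. Comparing the quadratic parts, and the gradients at $\tilde y_p$, now gives

$$Q_i^\top PQ_i=\Pi+O(\eta_i),\qquad Q_i^\top PF(p)=\Pi y(p)+O(\eta_i). \tag{15}$$

Since $\|\Pi y(p)\|\le\sqrt K$, it follows that $\|PF(p)\|\le C$.

Put $n_i=Q_ie_d/\|Q_ie_d\|$. By (12), $\|n_{i+1}-n_i\|\le C\eta_i$. The last coordinate of the second identity in (15), with $i=N$ and $p=z_*$, yields

$$|n_0^\top PF(z_*)-y_d(z_*)|\le C\big(\|n_N-n_0\|+\eta_N\big)\le CH. \tag{16}$$

**Step 6: Using the gap.** For the matched head with $\gamma>0$, put

$$G=\eta_0/\gamma+\sqrt{H_2/\gamma},$$

and suppose that $G\le c$. Then Step 5 applies, because $\gamma\le K$. By (15) at $i=0$ and Weyl's inequality, the second largest eigenvalue of $P$ is at most

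$$1-\gamma/\lambda_{d-1}+C\eta_0\le1-\gamma/(2K).$$

Let $\nu$ be a unit eigenvector of $P$ for the eigenvalue one, with $\langle\nu,n_0\rangle\ge0$. Equation (15) also gives $Pn_i=n_i+O(\eta_i)$. Hence $\sin\angle(n_i,\nu)\le C\eta_i/\gamma$.

Split $\nu$ into its components parallel and orthogonal to $n_i$. Since $n_i$ and $n_{i+1}$ are unit vectors,

$$|\langle\nu,n_{i+1}-n_i\rangle|\le\tfrac12\|n_{i+1}-n_i\|^2+\sin\angle(n_i,\nu)\,\|n_{i+1}-n_i\|\le C\eta_i^2/\gamma.$$

Summing gives $\|n_N-\nu\|^2\le\|n_0-\nu\|^2+CH_2/\gamma$. Also $\|n_0-\nu\|\le C\eta_0/\gamma$. The first inequality in (16) therefore gives

$$|n_0^\top PF(z_*)-y_d(z_*)|\le CG. \tag{17}$$

**Step 7: Choosing one probe.** Estimate $z_{*,j}$ by $\hat y_j/\sqrt{\lambda_j}$ in cases (a) and (b). In case (c), use $n_0^\top PF(z_*)/\sqrt{\lambda_d}$, or zero if $n_0$ is undefined. Let $X$ be the minimum of one and the absolute error.

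Where the smallness conditions on $H$ or $G$ fail, we use $X\le1$. Since $\sqrt{\lambda_j}\le L$, combining (9) with (13), (14), (16) and (17) gives

$$
\mathbb EX\le C\cdot\begin{cases}
L^3\sqrt{\varepsilon/\lambda_j}&\text{in case (a)},\\
L^2\sqrt{\varepsilon/\lambda_j}&\text{in case (b)},\\
L\sqrt\varepsilon&\text{in case (c) with }\gamma\le1/L,\\
\sqrt\varepsilon/\gamma+\sqrt{L\varepsilon/\gamma}&\text{in case (c) with }\gamma>1/L.
\end{cases}
$$

In every case, $\mathbb EX\le C\sqrt{c_0}$.

The coefficients of the probe are random only through station 0, which is independent of $z_*$. Some realization of that station therefore gives a fixed affine probe with the same bound. After clipping, its squared error is at most $4X$ on $\Omega_3$ and at most $4$ elsewhere. By (7),

$$1-R_j^2(F)<(1-\delta)/2+C\sqrt{c_0}.$$

For small $c_0$, this is less than $1-\delta$. ∎

## D Exact Minimizers and Other Learners

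We use Thm. B.1 of Rusak et al. in the following form. With uniform anchors and negatives and a strictly positive conditional density $\tilde p$, a similarity function minimizes the contrastive loss among all measurable functions if and only if it equals $\ln\tilde p(z'|z)+a(z)$ almost everywhere, for some function $a$.

*Proof of Cor. 3.1.* Let $F$ be the construction from Appx. B for the given head, and set $\tilde p=p_F$. Lemma A.1 gives the KL bound. By the cited theorem, $F$ is a global minimizer under $\tilde p$.

For any other minimizer $F'$, the difference

$$\|F'(z)-F'(z')\|^2-\|F(z)-F(z')\|^2$$

agrees almost everywhere with a function of $z$ alone. It is continuous and vanishes on the diagonal, so it vanishes everywhere. Euclidean configurations with equal pairwise distances differ by a rigid motion. Thus $R_d^2(F')=R_d^2(F)\le\delta$. ∎

Taking $F=y$ in this argument proves the description of the minimizers given in §3.1.

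*Proof of Cor. 3.2.* Take the sphere as the observation space, and consider the generators $g_A=T_A^{-1}$. Each preserves $\sigma$, so unpaired observations have the same law under all of them.

Under $g_A$, the observed positive conditional is $p_F$ with $F=\Lambda^{1/2}T_A$. Under the identity generator, it is $p$. By Lemma A.1 and (4), the KL divergence from the law of the data under the identity to its law under $g_A$ is at most $CA^5nr$, where $r=\kappa^{-1}+\gamma\kappa^{-1/2}$.

The standardized target under $g_A$ is $\zeta_A(x)=\sqrt d\,(T_Ax)_d$. It lies within $O(A^{-1/2})$ in $L^2(\sigma)$ of $\sqrt d\,s_A(x_1)x_d$. The latter function does not depend on $\Lambda$ and tends weakly to zero as $A\to\infty$.

Let $J=\lceil4m/\delta\rceil$. We can therefore choose $A_1,\dots,A_J$, independently of $\Lambda$, such that distinct targets have inner products of absolute value at most $1/J$. Their Gram matrix then has norm at most two.

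The least-squares score of a target is the squared norm of its projection onto the span of the centered encoder outputs. This span has dimension at most $m$, so the $J$ scores sum to at most $2m$. When the data come from the identity generator, some target $\zeta_{A_l}$ thus has expected score at most $\delta/2$.

If $nr$ is a sufficiently small constant, Pinsker's inequality shows that replacing the identity by $g_{A_l}$ changes this expectation by at most $\delta/2$. Finally, for $\gamma=0$ the wall width is $t=A^{-2}$, so the bi-Lipschitz maps $g_{A_l}$ do not depend on $\Lambda$. ∎
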